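\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}

\begin{document}

\title{Phase Retrieval via Randomly Initialized Smooth Amplitude Flow:\\ Linear Sample Size and a Universal Escape Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval asks for a vector in $\R^n$ or $\C^n$ given the magnitudes of $m$ linear measurements. Luo and Wang proved that smooth amplitude flow (SAF) solves it at a geometric rate from $O(n)$ real Gaussian measurements, provided that a spectral method supplies the starting point. We remove both the spectral method and the Gaussian assumption. With smoothing exponent two and a large constant smoothing parameter, plain gradient descent on the SAF loss, started from a random vector of the natural length, reaches accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations from $O(n)$ measurements. It uses no sample splitting, and it is stable under adversarial noise. The measuring vectors may be real or complex, and their coordinates may be dependent, asymmetric or heavy-tailed. Every isotropic log-concave law is covered. We also determine the time needed to leave the uninformative region. Up to a factor that can be made arbitrarily close to one, it is $(\log n)/(2\tau)$, where $\tau$ is an explicit function of the step size and the smoothing parameter and does not depend on the law of the measurements.
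\end{abstract}

\section{Introduction}

Detectors in crystallography, optics and astronomy record the strength of a wave but not its phase. The resulting inverse problem, phase retrieval (PR), is to find $x\in\F^n$, where $\F=\R$ or $\C$, from
\begin{equation}\label{eq:model}
 b_i=|a_i^*x|+e_i\ge0,\qquad i=1,\dots,m.
\end{equation}
The measuring vectors $a_i\in\F^n$ are known and $e\in\R^m$ is noise. Only the class of $x$ modulo a global phase can be recovered, and this requires $m\ge n$.

Luo and Wang \cite{LW} proposed smooth amplitude flow (SAF), which is gradient descent on a family of losses with parameters $k\ge2$ and $\gamma>0$. Their main theorem, proved for $(k,\gamma)=(4,1)$, concerns $m\ge c_0n$ noiseless real Gaussian measurements. It states that after a spectral initialization the relative error is at most $\frac1{20}(1-\nu)^t$ at step $t$. The global part of the search is thus done by an eigenvector computation whose accuracy rests on the Gaussian model. This paper shows that SAF can do the global search itself, on a much larger class of measurements.

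\subsection{Prior art}

Spectral initialization followed by local descent is the scheme of Wirtinger flow \cite{CLS} and of its truncated and reshaped variants \cite{CC,ZZLC}. It is also used for the perturbed amplitude flow of Gao, Sun, Wang and Xu \cite{GSWX}, whose loss is the case $k=2$ of the SAF family. Duchi and Ruan \cite{DR} analyzed a two-stage prox-linear method for non-Gaussian measurements.

A second line of work excludes spurious local minima. Sun, Qu and Wright \cite{SQW} did so for the intensity loss with $O(n\log^3n)$ Gaussian measurements. Cai, Huang, Li and Wang reached $O(n)$ real Gaussian measurements with smoothed amplitude, perturbed amplitude and quotient losses \cite{CHLW0,CHLW1,CHLW2}. McRae \cite{McRae} treated sub-Gaussian entries by overparametrizing the amplitude loss. Such results do not bound the time that gradient descent spends near saddle points.

For that time, Chen, Chi, Fan and Ma \cite{CCFM} proved the bound $O(\log n)$ for randomly initialized Wirtinger flow with $m\gtrsim n\log^{13}m$ real Gaussian measurements. Han \cite{Han} extended convergence from a random start to independent sub-Gaussian entries when $m\gg n^2$. The analysis of reshaped Wirtinger flow in \cite{LPXH} uses resampling. Two recent papers reach $m=O(n)$ and are the closest to ours. Kova\v{c}evi\'c, Ji, Wu, Soltanolkotabi and Mondelli \cite{KJWSM} prove recovery in logarithmically many gradient steps for a truncated quadratic model. Their initial point is so small that the first phase approximates a power method. Chen, Shen and Xu \cite{CSX} obtain sharp sampling thresholds for randomly initialized approximate message passing. Both papers assume Gaussian measurements.

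\subsection{This work}

We prove that SAF with $k=2$ and a large constant $\gamma$ converges geometrically after $O(\log n)$ steps from a random point of length comparable to $\norm x$, given $m=O(n)$ measurements. To our knowledge, no such guarantee for gradient descent from a start of this length has been published even in the Gaussian model. Our theorem needs neither rotation invariance nor independent coordinates. It holds for all signals on a single event, allows noise, and comes with a matching lower bound on the escape time. Its constants are large, so it does not compete with the numerical thresholds of \cite{CSX}.

The difficulty is that a random start has correlation of order $n^{-1/2}$ with $x$, whereas uniform bounds on the sampling error of the gradient are of constant order when $m=O(n)$. For an asymmetric law, even the expected gradient can push this correlation towards zero. We therefore compare two trajectories, and show that they separate exponentially if their starting points differ by a multiple of $x$. The slow starting points then form a very thin set, whose position we never need to know.

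Several ingredients come from earlier work. Bounding the width of a trapping region by two coupled trajectories is an idea of Jin et al.\ \cite{Jin}, who use it near a saddle point after injecting noise. Invariant cones are a classical tool of hyperbolic dynamics \cite{KH}. For the quotient loss, \cite{CHLW2} observed that the curvature along $x$ involves only second moments, while small measurements make the quartic term large elsewhere. Small measurements also drive the null vector method \cite{CFL}. A lower bound on the densities of low-dimensional marginals was assumed by Yehudai and Shamir \cite{YS} to learn a monotone neuron. Our local analysis uses the regularity condition of \cite{CLS}, as does \cite{LW}. The main new step is a cone estimate that holds along entire trajectories of the empirical iteration (Lemma \ref{lem:pair}).

Section \ref{sec:method} describes the method, Section \ref{sec:theory} gives the guarantees, and Section \ref{sec:examples} lists models to which they apply. The supporting lemmas are proved in the appendices.

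Throughout, $n\ge3$ and $\dist(z,x)=\min_{u\in\F,|u|=1}\norm{z-ux}$. We write $z_\perp$ for the component of $z$ orthogonal to $\F x$, and $S=\frac1m\sum_i a_ia_i^*$. Gradients, Hessians and the order $\preceq$ refer to the real inner product $\re(u^*v)$. For a symmetric real-linear map $M$ we put $M[h]=\re(h^*Mh)$.

\section{Smooth amplitude flow from a random start}\label{sec:method}

\subsection{The loss function}

The SAF loss of \cite{LW} is
\[
 \ell_{k,\gamma}(z)=\frac1{2m}\sum_{i=1}^m\Big(\big(|a_i^*z|^k+\gamma^kb_i^k\big)^{1/k}-(1+\gamma^k)^{1/k}b_i\Big)^2 .
\]
We work with $\ell=\ell_{2,\gamma}$. Put
\[
 \kappa=\sqrt{1+\gamma^{-2}},\qquad \lambda=\kappa-1,\qquad
 p(y)=\frac\kappa\lambda\Big(1-\big(1+y/\gamma^2\big)^{-1/2}\Big),\quad y\in[0,\infty].
\]
Differentiation gives
\begin{equation}\label{eq:grad}
 \nabla\ell(z)=\lambda\big(W(z)-S\big)z,\qquad
 W(z)=\frac1m\sum_{i=1}^m p(y_i)\,a_ia_i^*,\qquad y_i=\frac{|a_i^*z|^2}{b_i^2},
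\end{equation}
where $y_i=\infty$ if $b_i=0$.

The weight $p(y)$ is comparable to $\min(y,\gamma^2)$. Without noise, the denominators $b_i^2$ cancel in $x^*W(z)x$. They do not cancel in directions orthogonal to $x$, where the rows with small $b_i$ make $W(z)$ large. This contrast requires only that enough measurements be small, which leads to the following model.

\subsection{The measurement model}

Let $L\ge2$. We call a random vector $a\in\F^n$ \emph{$L$-regular} if it satisfies two conditions.
\begin{itemize}
\item[(R1)] $\E aa^*=I$. Moreover, $\E|a^*v|^3\le L$ and $\Prob(|a^*v|\le s)\le Ls$ for all unit vectors $v$ and all $s>0$.
\item[(R2)] For every subspace $V$ of dimension three over $\F$, the law of the projection $P_Va$ dominates $1/L$ times Lebesgue measure on the ball $\{v\in V:\norm v\le1/L\}$.
\end{itemize}

\subsection{Algorithm}

Algorithm \ref{alg} is the iteration of \cite{LW} with a fixed step and a random starting point. Every step uses all the data and costs $O(mn)$ operations. We write
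\[
 \Phi(z)=z-\mu\nabla\ell(z),\qquad \tau=\mu\lambda=\mu\big(\sqrt{1+\gamma^{-2}}-1\big).
\]

\begin{algorithm}
\caption{Randomly initialized SAF}\label{alg}
\begin{algorithmic}[1]
\Require $\{a_i,b_i\}_{i=1}^m$, smoothing parameter $\gamma$, step size $\mu\in(0,1/2]$.
\State Draw a standard Gaussian vector $g\in\F^n$, with $\E gg^*=I$, independently of everything else.
\State Set $z_0=\sigma g/\sqrt n$, where $\sigma=\norm b/\sqrt m$.
\For{$t=0,1,2,\dots$}
\State $z_{t+1}=\Phi(z_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Guarantees of global convergence}\label{sec:theory}

\begin{thm}\label{thm:main}
For every $L\ge2$ and $\varepsilon\in(0,1)$ there is $\gamma_0$ with the following property. For each $\gamma\ge\gamma_0$ there are positive constants $c_0,c_1,c_2,\eta,\nu,C$, depending only on $L,\varepsilon,\gamma$, such that if $a_1,\dots,a_m$ are i.i.d.\ $L$-regular vectors and $m\ge c_0n$, then with probability at least
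\[
 1-e^{-c_1m}-\Prob(\norm{S-I}>\eta)
\]
the following statements hold simultaneously for all $x\ne0$, all noise vectors with $\norm e\le c_2\sqrt m\norm x$, and all $\mu\in(0,1/2]$.
\begin{itemize}
\item[(a)] Let $\delta\in(0,1)$ and
\[
 T=\Big\lceil\frac{(1+\varepsilon)\log(\sqrt n/\delta)+C}{\tau}\Big\rceil .
\]
With probability at least $1-\delta-2e^{-n/4}$ over $g$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:conv}
 \dist(z_t,x)\le\frac1{20}(1-\nu\tau)^{t-T}\norm x+C\frac{\norm e}{\sqrt m}\qquad\text{for all }t\ge T.
\end{equation}
\item[(b)] For every $t\ge0$,
\[
 \Prob_g\big(\dist(z_t,x)\le\tfrac12\norm x\big)\le\frac{16}{n}\,e^{2(1+\varepsilon)\tau t}.
\]
\end{itemize}
\end{thm}

The term $\Prob(\norm{S-I}>\eta)$ is small for $m=O(n)$ in all the models of Section \ref{sec:examples}. In the Gaussian model it is at most $2e^{-cm}$.

Suppose that $e=0$ and that $\gamma,\mu$ are fixed. By (a), relative accuracy $\epsilon$ costs $O(mn\log(n/\epsilon))$ operations. By (a) and (b), the first time the relative error is at most $1/2$ lies between
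\[
 (1-2\varepsilon)\frac{\log n}{2\tau}\qquad\text{and}\qquad(1+2\varepsilon)\frac{\log n}{2\tau}
\]
with probability over $g$ tending to one as $n\to\infty$. The leading term is the same for both fields and for all $L$-regular laws.

Part (a) comes from a statement with no randomness in the starting point. Given an integer $T\ge0$, call $z_0$ \emph{$T$-slow} if its trajectory violates \eqref{eq:conv}.

\begin{thm}\label{thm:thin}
On the event of Theorem \ref{thm:main}, the following holds for the same $x,e,\mu$ and every $T\ge0$. If $z_0,z_0'$ are $T$-slow, have norms in $[\norm x/4,4\norm x]$, and satisfy $z_0-z_0'\in\F x$, then
\[
 \norm{z_0-z_0'}\le C'e^{-\tau T/(1+\varepsilon)}\norm x,
\]
where $C'$ depends only on $L$ and $\varepsilon$. If $e=0$, then $\dist(z_t,x)\to0$ geometrically for Lebesgue almost every $z_0\in\F^n$.
\end{thm}

In particular, an adversarial start of length $\norm x$ still leads to recovery after $O(\log n)$ steps, with high probability, once it is perturbed by a Gaussian vector of relative size $n^{-10}$.

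Two corollaries are proved in Appendix \ref{app:cor}. The first allows an arbitrary unknown covariance, with no dependence on its condition number.

\begin{cor}\label{cor:white}
Let $a_i=\Sigma^{1/2}a_i^0$, where $\Sigma\succ0$ and the $a_i^0$ are i.i.d.\ and $L$-regular. Then Theorems \ref{thm:main} and \ref{thm:thin} hold for the whitened vectors $S^{-1/2}a_i$ and the signal $S^{1/2}x$, which give the same data $b$. The constants do not depend on $\Sigma$, and $S$ in the probability bound is replaced by $S_0=\frac1m\sum_ia_i^0a_i^{0*}$.
\end{cor}

The second extends the geometric convergence of \cite{LW} to regular measurements and to every member of the SAF family, including $(4,1)$, with Algorithm \ref{alg} in place of the spectral stage.

\begin{cor}\label{cor:family}
Fix $k'\ge2$ and $\gamma'>0$, and let $e=0$. Theorem \ref{thm:main}(a) remains true if the steps after time $T$ use the loss $\ell_{k',\gamma'}$. Here $\gamma_0$ and the other constants may also depend on $k',\gamma'$.
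\end{cor}

We now derive the theorems from the lemmas of Appendix \ref{app:lemmas}, where the constants and the event are specified. By homogeneity we take $\norm x=1$. Put $\bar e=\norm e/\sqrt m$ and write
\[
 z_t=\alpha_tx+w_t,\qquad w_t\perp x.
\]
The lemmas involve a small $\rho=\rho(L,\varepsilon)$ satisfying $3\rho\le\frac1{20}$, $1-500\rho^2\ge\frac1{1+\varepsilon}$ and $\tau\le\rho^2$. They also involve a shell $\mathcal A=\{r_0\le\norm z\le16\}$ with $r_0\le\frac14$, and the times $t_0=\lceil1/\tau\rceil$ and $t_1=\lceil64/(\tau\rho)\rceil$. For trajectories starting in $\mathcal A$ they give four facts.
\begin{itemize}
\item[(I)] The trajectory stays in $\mathcal A$, and $\norm{w_t}\le\rho$ for $t\ge t_0$ (Lemma \ref{lem:shell}).
\item[(II)] If $|\alpha_j|>\rho$ for some $j\ge t_0$, then $\dist(z_t,x)\le3\rho$ for all $t\ge j+t_1$ (Lemma \ref{lem:line}).
\item[(III)] If $\dist(z,x)\le3\rho$, then $\dist(\Phi(z),x)\le(1-\nu\tau)\dist(z,x)+3\mu\gamma\bar e$ (Lemma \ref{lem:local}).
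\item[(IV)] Let $z_0-z_0'\in\F x$ and $\Gamma_j=\norm{z_j}^2+\norm{z_j'}^2$. Then $120\tau\Gamma_j\le\frac12$ and (Lemma \ref{lem:pair})
\begin{equation}\label{eq:pair}
 \max(|\alpha_t|,|\alpha_t'|)^2\ge\frac16\norm{z_0-z_0'}^2\prod_{j<t}(1+\tau)^2(1-120\tau\Gamma_j).
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
We prove the bound for all $z_0,z_0'\in\mathcal A$. Since $\tau(t_0+t_1)\le3+64/\rho$, it is trivial for $T<t_0+t_1$ if $C'$ is large. Otherwise let $t=T-t_1\ge t_0$.

If $|\alpha_j|>\rho$ for some $j\in[t_0,t]$, then (II) and (III) give \eqref{eq:conv} for any $C\ge3\gamma/(\nu\lambda)$. Hence two $T$-slow points satisfy $|\alpha_j|,|\alpha_j'|\le\rho$ on $[t_0,t]$. By (I), $\Gamma_j\le4\rho^2$ on this interval, and $\Gamma_j\le512$ before it. We have $(1+\tau)^2\ge e^{2\tau-\tau^2}$, $\tau t_0\le2$, and $1-u\ge e^{-2u}$ for $0\le u\le\frac12$. Thus \eqref{eq:pair} yields
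\[
 \rho^2\ge c\norm{z_0-z_0'}^2\exp\big((2-961\rho^2)\tau t\big)\ge c\norm{z_0-z_0'}^2e^{2\tau t/(1+\varepsilon)}
\]
with an absolute constant $c>0$. As $\tau t_1\le1+64/\rho$, this is the required bound.

Now let $e=0$. The set of points of $\mathcal A$ that are $T$-slow for every $T$ meets each line $w+\F x$ at most once, so it is null by Fubini's theorem. By Property \ref{pr:hess},
\begin{equation}\label{eq:jac}
 \tfrac14I\preceq D\Phi(z)\preceq\big(1+\tau(1+\eta)\big)I\qquad\text{for all }z,
\end{equation}
with or without noise. So $\Phi$ is a local diffeomorphism, and preimages of null sets are null. Every nonzero trajectory enters $\mathcal A$ by Lemma \ref{lem:shell}, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On our event $\sigma\in[\frac12,2]$. By the Chernoff bound for the chi-square law, $\norm g/\sqrt n\in[\frac12,2]$ with probability at least $1-2e^{-n/4}$, and then $\norm{z_0}\in[\frac14,4]$.

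Condition on $w_0$. The variable $\re\alpha_0$ is Gaussian with variance at least $1/(8n)$, so its density is at most $2\sqrt n$. By Theorem \ref{thm:thin}, its values at $T$-slow points with norm in $[\frac14,4]$ lie in an interval of length $C'e^{-\tau T/(1+\varepsilon)}$. This interval has probability at most $\delta$ when $C$ is large enough. This proves (a).

For (b), the map $\Phi$ is odd, so $\E_g\alpha_t=0$. By \eqref{eq:jac} and $\eta\le\varepsilon$, the map $g\mapsto\alpha_t$ is Lipschitz with constant $2e^{(1+\varepsilon)\tau t}/\sqrt n$. The Gaussian Poincar\'e inequality gives $\E_g|\alpha_t|^2\le4e^{2(1+\varepsilon)\tau t}/n$. In the complex case we apply it to $\re\alpha_t$ and $\im\alpha_t$, noting that the real coordinates of $g$ have variance $\frac12$. Since $\dist(z_t,x)\le\frac12$ forces $|\alpha_t|\ge\frac12$, Markov's inequality finishes the proof.
\end{proof}

\section{Examples of measurement models}\label{sec:examples}

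In this section $\eta>0$ is fixed and $m\ge c_0n$ with $c_0$ large enough. The covariance estimates quoted below are stated for centered real isotropic vectors. They apply here because $S$ does not change when each $a_i$ is multiplied by an independent uniform sign or phase. In the complex case, $\sqrt2(\re a,\im a)$ is then centered and isotropic in $\R^{2n}$, and the error of its sample covariance bounds $\norm{S-I}$.

\subsection{Gaussian and sub-Gaussian measurements}

Real and complex standard Gaussian vectors are $L$-regular with an absolute $L$. For any isotropic sub-Gaussian law, $\Prob(\norm{S-I}>\eta)\le2e^{-cm}$, with $c$ and $c_0$ depending on $\eta$ and the sub-Gaussian norm \cite[Theorem 4.6.1]{Ver}. For regular sub-Gaussian laws, the event of Theorem \ref{thm:main} therefore has probability at least $1-3e^{-c'm}$, of the same form as in \cite{LW}.

\subsection{Log-concave measurements}

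Let $a$ be centered, isotropic and log-concave. In the complex case we mean that $\sqrt2(\re a,\im a)$ has these properties. An example is the uniform law on any convex body in isotropic position.

Marginals of such a law are again isotropic and log-concave. An isotropic log-concave density on $\R$ is at most $1$ and has third absolute moment bounded by an absolute constant. On $\R^d$, such a density is at least $2^{-8d}$ on the ball of radius $1/9$ \cite[Section 5]{LV}. Taking $d=3$ or $6$ shows that $a$ is $L$-regular with an absolute $L$. Moreover $\Prob(\norm{S-I}>\eta)\le e^{-c\sqrt n}$ by \cite{ALPT}. Hence one choice of $\gamma$ and $c_0$ works for all these laws. By Corollary \ref{cor:white}, the same is true after whitening for all nondegenerate linear images of them.

\subsection{Heavy-tailed measurements}

Condition (R2) is only a lower bound. For instance, an equal mixture of the standard Gaussian law and any law satisfying (R1) is regular. Under (R1), Tikhomirov's theorem \cite{Tik} gives, for $m\ge2n$,
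\[
 \norm{S-I}\le C_L\Big(\frac1m\max_i\norm{a_i}^2+\Big(\frac nm\Big)^{1/3}\log^4\frac mn\Big)
\]
with probability at least $1-1/n$ (with $2n$ in place of $n$ in the complex case). Therefore
\[
 \Prob(\norm{S-I}>\eta)\le\frac1n+\Prob\big(\max_i\norm{a_i}^2>Ln\big),
\]
and no bound on fourth moments of marginals is needed.

Condition (R2) cannot simply be omitted. A real Gaussian vector, viewed in $\C^n$, satisfies (R1), but it gives the same measurements for $x$ and $\bar x$.

\section{Conclusion}

SAF with exponent two recovers every signal from $O(n)$ regular measurements and a random start. Its escape time is logarithmic, with a leading constant that does not depend on the measurement law. Three questions remain. For $k>2$ the Hessian vanishes at the origin, and our argument does not treat random starts. For anisotropic measurements we use whitening, and we do not know whether the logarithmic bound holds without it. Finally, our constants are far too large to explain the recovery below $m=2n$ observed numerically in \cite{LW}.

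\appendix

\section{Supporting lemmas}\label{app:lemmas}

Define
\[
 F(z)=\frac{\ell(z)-\ell(0)}\lambda+\frac12z^*Sz,\qquad H=\nabla^2F.
\]
Then $\nabla F(z)=W(z)z$ and $\Phi(z)=z+\tau(S-W(z))z$. We denote by $\ell^0,W^0,\Phi^0$ the objects built from the noiseless data $|a_i^*x|$. The following properties hold for $\gamma\ge4$ and are proved in Appendix \ref{app:prop}.

\begin{property}\label{pr:p}
The function $p$ is increasing and concave, with $p(0)=0$, $p(1)=1$ and $p(\infty)=\kappa/\lambda\le3\gamma^2$. Moreover $\frac12\min(y,\gamma^2)\le p(y)\le2y$.
\end{property}
\begin{property}\label{pr:reg}
We have $p(y)=y+O(\gamma^{-2})$ on $[0,256]$ and $p'\ge\frac34$ on $[0,\frac94]$. The map $r\mapsto\sqrt{p(r^2)}$ is $\sqrt2$-Lipschitz.
\end{property}
\begin{property}\label{pr:hess}
We have $W\preceq H\preceq3W$, $H\preceq(\kappa/\lambda)S$ and $-\lambda S\preceq\nabla^2\ell\preceq S$. Also $\frac14z^*W(z)z\le F(z)\le\frac12z^*W(z)z$.
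\end{property}
\begin{property}\label{pr:noise}
If $\norm S\le2$, then $\norm{\nabla\ell(z)-\nabla\ell^0(z)}\le3\gamma\bar e$ for all $z$.
\end{property}

\subsection{Sampling estimates and choice of constants}

The randomness of the measurements enters only through the next lemma.

\begin{lem}\label{lem:sample}
There are $c_*=c_*(L)\in(0,\frac12]$ and functions $s(K),\chi(\zeta)\in(0,1]$, depending only on $L$, with the following property. Let $K\ge1$, $\zeta\in(0,1)$ and $m\ge c_0(L,K,\zeta)n$. With probability at least $1-e^{-c_1(L,K,\zeta)m}$, the following hold for all unit vectors $x$.
\begin{itemize}
\item[(P1)] For all $z,v\in\F^n$,
\[
 \frac1m\sum_i\frac{\one\{|a_i^*z|\ge c_*\norm{z_\perp},\ |a_i^*v|\ge c_*\norm{v_\perp}\}}{\max(|a_i^*x|,s(K))^2}\ge\frac{9K}{c_*^4}.
\]
\item[(P2)] For every unit $h$ with $\im(x^*h)=0$, at least $c_*m$ indices satisfy
\[
 |a_i^*x|\ge c_*,\qquad|a_i^*h|\le1,\qquad\big|\re(\overline{a_i^*x}\,a_i^*h)\big|\ge c_*|a_i^*x|.
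\]
\item[(P3)] If $\norm S\le1+\zeta/8$, then for every unit $v$,
\[
 \frac1m\sum_i|a_i^*v|^2\,\one\{|a_i^*x|\le\chi(\zeta)|a_i^*v|\}\le\zeta .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal C$ be the class of subsets of $\F^n$ defined by at most four inequalities, strict or not, of the form
\[
 q_1|a^*v_1|^2+q_2\big(\re(\overline{a^*v_1}\,a^*v_2)\big)^2\ge q_3,\qquad v_1,v_2\in\F^n,\quad q_1,q_2,q_3\in\R.
\]
A class defined by a bounded number of polynomial inequalities of bounded degree in $d$ real parameters has VC dimension $O(d)$ \cite{GJ}. So $\mathcal C$ has VC dimension $O(n)$, and the supremum below has expectation $O(\sqrt{n/m})$ \cite[Theorem 8.3.23]{Ver}. By the bounded differences inequality, if $m\ge Cn/\theta^2$ then
\begin{equation}\label{eq:vc}
 \sup_{E\in\mathcal C}\Big|\frac1m\#\{i:a_i\in E\}-\Prob(a\in E)\Big|\le\theta
\end{equation}
with probability at least $1-e^{-\theta^2m/2}$. We deduce all three claims from \eqref{eq:vc}, with $\theta$ small in terms of $L,K,\zeta$.

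Let $V\ni x$ be a three-dimensional subspace and $\beta=1/(2L)$. Let $U=U_1x+U'$, where $U_1$ and $U'$ are independent and uniform on the balls of radius $\beta$ in $\F$ and in $V\cap x^\perp$. By (R2), the law of $P_Va$ dominates $c_L$ times the law of $U$, for some $c_L>0$. For a unit $y\in V\cap x^\perp$, the variable $\re(U'^*y)$ is a coordinate of a uniform point in a ball of real dimension $2$ or $4$. It is symmetric with density at most $1/\beta$. Hence it falls in any given interval of length $\beta/4$ with probability at most $\frac14$. Set $c_*=\min(\beta/8,3c_L/32)$.

\emph{(P1).} Take $V\ni x,z,v$ and $s_j=2^{-j}\beta$. Given $U_1$, each of the events $|U^*z|<c_*\norm{z_\perp}$ and $|U^*v|<c_*\norm{v_\perp}$ has probability at most $\frac14$. Over either field, $\Prob(s_j/2<|U_1|\le s_j)\ge s_j^2$. So the disjoint sets
\[
 E_j=\{a:\ s_j/2<|a^*x|\le s_j,\ |a^*z|\ge c_*\norm{z_\perp},\ |a^*v|\ge c_*\norm{v_\perp}\}\in\mathcal C
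\]
have probability at least $c_Ls_j^2/2$. Take $J=\lceil36K/(c_Lc_*^4)\rceil$, $s(K)=s_J$ and $\theta\le c_Ls_J^2/4$. For $1\le j\le J$, the rows in $E_j$ contribute at least $c_L/4$ to the left side of (P1). Summing over $j$ proves the claim.

\emph{(P2).} Write $h=ux+w$ with $u$ real and $w\perp x$, and take $V\ni x,h$. Then $|U^*h|\le1$ and
\[
 \frac{\re(\overline{U^*x}\,U^*h)}{|U^*x|}=u|U_1|+\re\Big(U'^*\frac{U_1w}{|U_1|}\Big).
\]
With probability at least $\frac12$ we have $|U_1|\ge\beta/2$. Given $U_1$, with probability at least $\frac38$ the second term has modulus at least $\beta\norm w/8$ and its product with $u$ is nonnegative. The sum then has modulus at least $\beta(|u|+\norm w)/8\ge c_*$. So the set in (P2) has probability at least $3c_L/16\ge2c_*$, and $\theta\le c_*$ suffices.

\emph{(P3).} Put $N=8L/\zeta$, $\chi=\chi(\zeta)=\zeta/(8LN^3)$ and
\[
 \psi(a)=|a^*v|^2\,\one\{|a^*v|\le N,\ |a^*x|>\chi N\}.
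\]
Of isotropy we use only $\E|a^*v|^2\ge1-\zeta/8$. By (R1),
\[
 \E\psi(a)\ge\E|a^*v|^2-L/N-N^2\cdot L\chi N\ge1-3\zeta/8 .
\]
The sets $\{\psi>u\}$, $0\le u\le N^2$, belong to $\mathcal C$. Integrating \eqref{eq:vc} over $u$, with $\theta\le\zeta/(2N^2)$, gives $\frac1m\sum_i\psi(a_i)\ge1-7\zeta/8$. Rows with $\psi(a_i)>0$ do not occur in (P3). Its left side is therefore at most $v^*Sv-\frac1m\sum_i\psi(a_i)\le\zeta$.
\end{proof}

We fix the constants in the following order.
\begin{enumerate}
\item Put $\nu=c_*^3/72$, $\zeta_1=c_*^3/180$ and $\rho_0=\min(c_*^2,\zeta_1\chi(\zeta_1))$. These depend only on $L$.
\item Choose $\rho>0$ with $3\rho\le\min(\rho_0,\frac1{20})$ and $1-500\rho^2\ge\frac1{1+\varepsilon}$.
\item Put $K=C_1\rho^{-4}$, where $C_1\ge60000$ is a sufficiently large absolute constant. Put $s=s(K)$ and $\gamma_0=\max(\sqrt K,8/s)$.
\item Given $\gamma\ge\gamma_0$, put $\zeta_2=1/(12\gamma^2)$, $r_0=\chi(\zeta_2)/16$ and $\eta=\min(\varepsilon,1/K,r_0^2,\zeta_1/8,\zeta_2/8)$.
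\item Put $c_2=\min\big(s^2,\eta/(6\gamma^2),\lambda r_0/(6\gamma)\big)$.
\end{enumerate}
The event of Theorem \ref{thm:main} is that $\norm{S-I}\le\eta$ and that \eqref{eq:vc} holds with $\theta$ small enough to give (P1), (P2), and (P3) for both $\zeta_1$ and $\zeta_2$.

From now on we work on this event, with $\norm x=1$ and $\bar e\le c_2$. Note that
\[
 0.9I\preceq S\preceq1.1I,\qquad\frac14\le\frac1m\sum_ib_i^2\le2,\qquad\tau\le\frac1{4\gamma^2}\le\frac1{4K}.
\]
Implied constants in $O(\cdot)$ are absolute and do not depend on $C_1$. We also put
\[
 \omega=1+\tau(1+\eta),\qquad\Delta=(1+\eta)I-S.
\]
Then $0\preceq\Delta\preceq2\eta I$. Since $\mu\kappa\norm S+2\tau\eta\le1$, Property \ref{pr:hess} gives
\begin{equation}\label{eq:step}
 0\preceq\tau(W+\Delta)\preceq\tau(H+\Delta)\preceq I .
\end{equation}

\subsection{The local regularity condition}

The radius in the next lemma does not depend on $\gamma$. This is what allows $\gamma$ to be chosen after $\rho$.

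\begin{lem}\label{lem:local}
If $\dist(z,x)\le\rho_0$, then $\dist(\Phi(z),x)\le(1-\nu\tau)\dist(z,x)+3\mu\gamma\bar e$.
\end{lem}

\begin{proof}
By Property \ref{pr:noise} we may assume $e=0$. Choose the phase of $x$ so that $x^*z\ge0$. Then $h=z-x$ satisfies $\norm h=\dist(z,x)$ and $\im(x^*h)=0$. We may assume $h\ne0$.

Let $\varphi(r)=\sqrt{r^2+\gamma^2}$, $f(r)=(\varphi(r)-\varphi(1))\varphi'(r)$ and $q(r)=f(r)/r=\lambda(p(r^2)-1)$. We claim that
\begin{equation}\label{eq:f}
\begin{gathered}
 f(r)^2\le f(r)(r-1),\qquad q(r)\ge-\lambda\min(1,2|r-1|)\qquad(r\ge0),\\
 f(r)(r-1)\ge\tfrac\lambda2(r-1)^2\qquad(\tfrac12\le r\le\tfrac32).
\end{gathered}
\end{equation}
The first bound holds because $0\le\varphi'\le1$. The second holds because $p(y)\ge\min(y,1)$. The third holds because $p'\ge\frac34$ on $[0,\frac94]$ and $r(r+1)\ge\frac34$.

Write $\nabla\ell(z)=\frac1m\sum_i\xi_ia_i$. If $b_i=0$, then $\xi_i=a_i^*h$. If $b_i>0$, put $d_i=a_i^*h/a_i^*x$ and $r_i=|1+d_i|$. Then $\xi_i=q(r_i)a_i^*z$, $|\xi_i|=b_i|f(r_i)|$, and
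\[
 2\re(\bar\xi_i\,a_i^*h)=b_i^2q(r_i)\big(r_i^2-1+|d_i|^2\big)=2b_i^2f(r_i)(r_i-1)+b_i^2q(r_i)\big(|d_i|^2-(r_i-1)^2\big).
\]
We have $|r_i-1|\le|d_i|$. Also $\mu\norm{\nabla\ell(z)}^2\le\frac1m\sum_i|\xi_i|^2$, because $\mu\norm S\le1$. Hence \eqref{eq:f} gives
\begin{equation}\label{eq:rc}
 2\re(h^*\nabla\ell(z))-\mu\norm{\nabla\ell(z)}^2\ge\frac1m\sum_{b_i>0}b_i^2f(r_i)(r_i-1)-\frac\lambda m\sum_{b_i>0}\min(1,2|d_i|)\,|a_i^*h|^2 .
\end{equation}

All terms of the first sum are nonnegative. On the rows given by (P2) for $h/\norm h$, we have $|d_i|\le\norm h/c_*\le c_*$ and $b_i|\re d_i|\ge c_*\norm h\ge c_*b_i|d_i|$. Thus $|d_i|^2\le|\re d_i|$. From $r_i^2-1=2\re d_i+|d_i|^2$ we get $|r_i-1|\ge|\re d_i|/3$. The first term on the right of \eqref{eq:rc} is therefore at least $\lambda c_*^3\norm h^2/18$.

In the second term, the rows with $|d_i|<\zeta_1$ contribute at most $4\lambda\zeta_1\norm h^2$. The other rows satisfy $|a_i^*x|\le\chi(\zeta_1)|a_i^*h|/\norm h$, so they contribute at most $\lambda\zeta_1\norm h^2$ by (P3). The right side of \eqref{eq:rc} is thus at least $\lambda c_*^3\norm h^2/36=2\nu\lambda\norm h^2$. It follows that $\norm{h-\mu\nabla\ell(z)}^2\le(1-2\nu\tau)\norm h^2$.
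\end{proof}

\subsection{A single trajectory}

\begin{lem}\label{lem:W}
If $\norm z\le16$ and $v\perp x$, then
\[
 x^*W(z)x\le5\norm z^2+\eta,\qquad v^*W(z)v\ge K\norm{z_\perp}^2\norm v^2 .
\]
\end{lem}

\begin{proof}
By $|a_i^*x|^2\le2b_i^2+2e_i^2$ and Property \ref{pr:p},
\[
 x^*W(z)x\le4z^*Sz+6\gamma^2\bar e^2\le5\norm z^2+\eta.
\]
For the second bound let $\beta_i=\max(|a_i^*x|,s)$. At most $m\bar e^2/s^2$ rows have $|e_i|>s$. Deleting them lowers the left side of (P1) by at most $\bar e^2/s^4\le1$, so it remains at least $8K/c_*^4$. Each remaining row counted in (P1) has $b_i\le2\beta_i$, and so $y_i\ge c_*^2\norm{z_\perp}^2/(4\beta_i^2)$. This lower bound is at most $64/s^2\le\gamma^2$. Property \ref{pr:p} now gives
\[
 p(y_i)|a_i^*v|^2\ge\frac{c_*^4\norm{z_\perp}^2\norm v^2}{8\beta_i^2},
\]
and we sum over these rows.
\end{proof}

\begin{lem}\label{lem:shell}
The shell $\mathcal A=\{r_0\le\norm z\le16\}$ is invariant under $\Phi$. If $e=0$, every nonzero trajectory enters it. If $z_0\in\mathcal A$ and $t\ge t_0$, then
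\[
 z_t^*W(z_t)z_t=O(1),\qquad\norm{w_t}=O(K^{-1/4}).
\]
In particular $\norm{w_t}\le\rho$.
\end{lem}

\begin{proof}
\emph{Outer radius.} Since $p(y)\ge8$ for $y\ge16$, we have $p(y_i)|a_i^*z|^2\ge8(|a_i^*z|^2-16b_i^2)$. Hence $z^*W(z)z\ge7\norm z^2-256$ for all $z$. Now $\Phi(z)=\omega z-\tau(W(z)+\Delta)z$ and $\omega^2\le1+3\tau$. So \eqref{eq:step} gives
\begin{equation}\label{eq:norm}
 \norm{\Phi(z)}^2\le(1+3\tau)\norm z^2-\tau z^*W(z)z\le(1-4\tau)\norm z^2+256\tau .
\end{equation}
Thus the ball of radius $16$ is invariant, and every trajectory enters it.

\emph{Inner radius.} By \eqref{eq:jac} and $\Phi(0)=0$, we always have $\norm{\Phi(z)}\ge\norm z/4$. Suppose that $0<\norm z\le4r_0$. Rows with $|a_i^*z|<|a_i^*x|/4$ have weight at most $\frac18$ in $W^0(z)$. The other rows satisfy $|a_i^*x|\le\chi(\zeta_2)|a_i^*z|/\norm z$. By (P3),
\[
 z^*W^0(z)z\le\big(\tfrac{1.1}8+3\gamma^2\zeta_2\big)\norm z^2\le0.4\norm z^2.
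\]
So $\re(z^*\Phi^0(z))\ge(1+\tau/2)\norm z^2$, and Property \ref{pr:noise} gives
\[
 \norm{\Phi(z)}\ge(1+\tau/2)\norm z-3\mu\gamma\bar e .
\]
As $3\mu\gamma\bar e\le\tau r_0/2$, the set $\{\norm z\ge r_0\}$ is invariant. If $e=0$, every nonzero trajectory enters it.

\emph{Approach to the line $\F x$.} Sum the first inequality of \eqref{eq:norm} over $j<t_0$. Since $\tau t_0\ge1$, some $j<t_0$ has $z_j^*W(z_j)z_j\le1024$, and then $F(z_j)\le512$. The loss does not increase along the trajectory, because $\nabla^2\ell\preceq S$ and $\mu\norm S\le1$. For $t\ge t_0$ we get $F(z_t)\le512+\frac12z_t^*Sz_t\le700$, and hence $z_t^*W(z_t)z_t\le2800$. By Lemma \ref{lem:W},
\[
 K\norm{w_t}^4\le w_t^*W(z_t)w_t\le2z_t^*W(z_t)z_t+2|\alpha_t|^2x^*W(z_t)x=O(1).
\]
The last assertion follows by taking $C_1$ large.
\end{proof}

\begin{lem}\label{lem:line}
If $z_0\in\mathcal A$ and $|\alpha_j|>\rho$ for some $j\ge t_0$, then $\dist(z_t,x)\le3\rho$ for all $t\ge j+t_1$.
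\end{lem}

\begin{proof}
Let $z=\alpha x+w$ be an iterate at a time $t\ge t_0$. Then
\[
 \big|x^*W(z)z-p(|\alpha|^2)x^*Sz\big|\le\frac1m\sum_i\big|p(y_i)-p(|\alpha|^2)\big|\,(b_i+|e_i|)\,|a_i^*z|.
\]
The terms with $|e_i|$ contribute $O(\gamma^2\bar e)$. For the others, note that $\big||a_i^*z|-|\alpha|b_i\big|\le|a_i^*w|+|\alpha||e_i|$. Property \ref{pr:reg} therefore gives
\[
 \big|p(y_i)-p(|\alpha|^2)\big|\,b_i\le\sqrt2\big(|a_i^*w|+|\alpha||e_i|\big)\big(\sqrt{p(y_i)}+\sqrt2|\alpha|\big).
\]
By the Cauchy--Schwarz inequality and $z^*W(z)z=O(1)$, these terms contribute $O(\norm w+\bar e)$. Moreover $x^*Sz=\alpha+O(\eta)$ and $p(|\alpha|^2)=|\alpha|^2+O(\gamma^{-2})$. All these errors are $O(K^{-1/4})$. For $C_1$ large we conclude that
\[
 \big|\alpha_{t+1}-\alpha_t-\tau(1-|\alpha_t|^2)\alpha_t\big|\le\tau\rho/4,\qquad t\ge t_0 .
\]

Consequently $|\alpha_t|$ increases by at least $\tau\rho/4$ when it lies in $[\rho,1-\rho]$, and decreases by at least $\tau\rho/4$ when it lies in $[1+\rho,16]$. Each step changes it by $O(\tau)$, which is at most $\rho$. It therefore reaches $[1-\rho,1+\rho]$ within $t_1$ steps after time $j$, and then stays in $[1-2\rho,1+2\rho]$. Together with $\norm{w_t}\le\rho$, this proves the lemma.
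\end{proof}

\subsection{Separation of two trajectories}

For $h=\xi+v$ with $\xi\in\F x$ and $v\perp x$, define
\[
 Q(h)=\norm\xi^2-\norm v^2=2\norm\xi^2-\norm h^2 .
\]

\begin{lem}\label{lem:cone}
Let $M$ be a symmetric real-linear map with $0\preceq M\preceq I$, and let $A,B\ge0$. Suppose that $M[u]\le A\norm u^2$ for $u\in\F x$ and $M[u]\ge B\norm u^2$ for $u\perp x$. Let $h=\xi+v$ satisfy $Q(h)\ge0$. If $\norm v\le\norm\xi/2$ or $B\ge100A$, then
\[
 Q(h-Mh)\ge(1-6A)\,Q(h).
\]
\end{lem}

\begin{proof}
Let $N=M[h]$. By the Cauchy--Schwarz inequality for $M$, the projection of $Mh$ onto $\F x$ has norm at most $\sqrt{AN}$. Since $M^2\preceq M$, we also have $\norm{h-Mh}^2\le\norm h^2-N$. Therefore
\begin{equation}\label{eq:Q}
 Q(h-Mh)\ge Q(h)+N-4\sqrt{AN}\norm\xi\ge Q(h)-4A\norm\xi^2 .
\end{equation}
If $\norm v\le\norm\xi/2$, then $\norm\xi^2\le\frac43Q(h)$ and the claim follows. Otherwise $B\ge100A$, and
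\[
 \sqrt N\ge\sqrt B\norm v-\sqrt A\norm\xi\ge4\sqrt A\norm\xi.
\]
The first inequality of \eqref{eq:Q} then gives $Q(h-Mh)\ge Q(h)$.
\end{proof}

\begin{lem}\label{lem:pair}
Let $z_0,z_0'\in\mathcal A$ and $z_0-z_0'\in\F x$. Then $120\tau\Gamma_j\le\frac12$ for all $j$, and \eqref{eq:pair} holds for all $t\ge0$.
\end{lem}

\begin{proof}
The first claim follows from $\Gamma_j\le512$ and $\tau\le1/(4K)$.

Consider $z=\alpha x+w\in\mathcal A$ and $z'=\alpha'x+w'\in\mathcal A\cup\{0\}$. Let $\Gamma=\norm z^2+\norm{z'}^2$, and note that $\Gamma\ge r_0^2\ge\eta$. We have
\[
 \Phi(z)-\Phi(z')=\omega(I-M)(z-z'),\qquad M=\frac\tau\omega\Big(\Delta+\int_0^1H\big(z'+u(z-z')\big)\,du\Big),
\]
and $0\preceq M\preceq I$ by \eqref{eq:step}. Observe that $2\eta+3(5\Gamma+\eta)\le20\Gamma$ and
\[
 \int_0^1\norm{w'+u(w-w')}^2du\ge\frac{\norm w^2+\norm{w'}^2}6.
\]
By Property \ref{pr:hess} and Lemma \ref{lem:W}, the map $M$ thus satisfies the bounds of Lemma \ref{lem:cone} with
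\[
 A=\frac{20\tau\Gamma}\omega,\qquad B=\frac{\tau K}{6\omega}\big(\norm w^2+\norm{w'}^2\big).
\]

Call the pair \emph{transversal} if $|\alpha|^2+|\alpha'|^2\le4(\norm w^2+\norm{w'}^2)$. In that case $\Gamma\le5(\norm w^2+\norm{w'}^2)$, and $K\ge60000$ gives $B\ge100A$. So every transversal pair with $Q(z-z')\ge0$ satisfies
\begin{equation}\label{eq:two}
 Q\big(\Phi(z)-\Phi(z')\big)\ge(1+\tau)^2(1-120\tau\Gamma)\,Q(z-z').
\end{equation}
The pair $(z,0)$ either is transversal or has $\norm w\le|\alpha|/2$, and Lemma \ref{lem:cone} applies in both cases. So every $z\in\mathcal A$ with $Q(z)\ge0$ satisfies
\begin{equation}\label{eq:one}
 Q(\Phi(z))\ge(1+\tau)^2(1-120\tau\norm z^2)\,Q(z).
\end{equation}
Finally, a pair that is not transversal satisfies
\begin{equation}\label{eq:switch}
 Q(z)+Q(z')\ge\tfrac34\big(|\alpha|^2+|\alpha'|^2\big)\ge\tfrac38|\alpha-\alpha'|^2\ge\tfrac38Q(z-z').
\end{equation}

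Let $\Pi_t=\norm{z_0-z_0'}^2\prod_{j<t}(1+\tau)^2(1-120\tau\Gamma_j)$, so that $\Pi_0=Q(z_0-z_0')$. Suppose first that $(z_j,z_j')$ is transversal for all $j<t$. Then \eqref{eq:two} gives $|\alpha_t-\alpha_t'|^2\ge Q(z_t-z_t')\ge\Pi_t$, and hence $\max(|\alpha_t|,|\alpha_t'|)^2\ge\Pi_t/4$.

Otherwise let $j<t$ be the first time at which the pair is not transversal. Then $Q(z_j-z_j')\ge\Pi_j$ by \eqref{eq:two}. By \eqref{eq:switch}, one of the two points, say $z_j$, has $Q(z_j)\ge\Pi_j/6$. Applying \eqref{eq:one} from time $j$ onwards gives $|\alpha_t|^2\ge Q(z_t)\ge\Pi_t/6$.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:white}]
Suppose that $\norm{S_0-I}\le\eta$ and that \eqref{eq:vc} holds for the $a_i^0$. The matrix $S^{-1/2}\Sigma^{1/2}S_0^{1/2}$ is unitary. So the whitened vectors are $Da_i^0$, where $D=S^{-1/2}\Sigma^{1/2}$ has singular values in $[(1+\eta)^{-1/2},(1-\eta)^{-1/2}]$. Their sample covariance is exactly $I$.

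The class $\mathcal C$ is invariant under invertible linear maps. Hence \eqref{eq:vc} holds for the vectors $Da_i^0$ and the law of $Da^0$, where $D$ is held fixed and $a^0$ is an independent copy. This law satisfies the third moment bound, the small-ball bound and (R2) with $L$ replaced by an absolute multiple $L'$ of $L$. For (R2), note that $P_VDa^0$ is the image of $P_{D^*V}a^0$ under a linear bijection with singular values in $[\frac12,2]$. In addition, $\E|(Da^0)^*v|^2\ge1-\eta$ for unit $v$.

These are the only facts about the law used to derive (P1)--(P3) from \eqref{eq:vc}. The rest of the argument uses only (P1)--(P3) and the bound on the sample covariance. It therefore applies with the constants chosen for $L'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:family}]
Define $f$ and $q$ as in Lemma \ref{lem:local}, now with $\varphi(r)=(r^{k'}+\gamma'^{\,k'})^{1/k'}$. We still have $0\le\varphi'\le1$. Moreover $\varphi'$ is bounded below on $[\frac12,\frac32]$, and $\varphi'(r)/r$ extends continuously to $[0,1]$ because $k'\ge2$. So \eqref{eq:f} holds with its two occurrences of $\lambda$ replaced by positive constants depending only on $k',\gamma'$.

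Decrease $\zeta_1$ according to the ratio of these constants. The proof of Lemma \ref{lem:local} then shows that a step on $\ell_{k',\gamma'}$ contracts $\dist(z,x)$ by a factor $1-\nu'\mu$ whenever $\dist(z,x)\le\rho_0'$. Here $\nu',\rho_0'>0$ depend only on $L,k',\gamma'$. Use the smaller $\zeta_1$ in the list of constants, and require $3\rho\le\rho_0'$ and $\nu\le\nu'$. The proof of Theorem \ref{thm:main}(a) gives $\dist(z_T,x)\le3\rho$ with the stated probability, and the contraction applies from then on.
\end{proof}

\section{Proofs of the properties of the loss function}\label{app:prop}

Since $\gamma^2\lambda(\kappa+1)=1$, we have $\kappa/\lambda=\kappa(\kappa+1)\gamma^2$ and
\[
 p'(y)=\frac{\kappa(\kappa+1)}2\big(1+y/\gamma^2\big)^{-3/2}.
\]
For $\gamma\ge4$ we have $2\le\kappa(\kappa+1)\le2.1$.

\emph{Property \ref{pr:p}.} The derivative is positive, decreasing and at most $2$. The values at $0$, $1$ and $\infty$ follow from the definition. We have $p(\gamma^2)\ge2(1-2^{-1/2})\gamma^2\ge\gamma^2/2$, so concavity and monotonicity give the lower bound.

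\emph{Property \ref{pr:reg}.} The formula gives $p'=1+O(\gamma^{-2})$ on $[0,256]$, and $p'\ge(1+9/64)^{-3/2}\ge\frac34$ on $[0,\frac94]$. Concavity gives $yp'(y)\le p(y)$. Hence
\[
 0\le\frac d{dr}\sqrt{p(r^2)}=\frac{rp'(r^2)}{\sqrt{p(r^2)}}\le\frac{\sqrt{p(r^2)}}r\le\sqrt2 .
\]

\emph{Property \ref{pr:hess}.} Differentiating $\nabla F(z)=W(z)z$ gives
\[
 H(z)[h]=\frac1m\sum_i\Big(p(y_i)|a_i^*h|^2+\frac{2p'(y_i)}{b_i^2}\big(\re(\overline{a_i^*z}\,a_i^*h)\big)^2\Big),
\]
where the second term is absent if $b_i=0$. That term lies between $0$ and $2y_ip'(y_i)|a_i^*h|^2$. Moreover
\[
 p(y)+2yp'(y)=\frac\kappa\lambda\Big(1-\big(1+y/\gamma^2\big)^{-3/2}\Big)\le\min\Big(3p(y),\frac\kappa\lambda\Big).
\]
This proves the bounds on $H$, and those on $\nabla^2\ell=\lambda(H-S)$ follow from $\kappa-\lambda=1$. For $0\le u\le1$, concavity and monotonicity give $u^2W(z)\preceq W(uz)\preceq W(z)$. Inserting this in $F(z)=\int_0^1u\,z^*W(uz)z\,du$ gives the bounds on $F$.

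\emph{Property \ref{pr:noise}.} With $u=a_i^*z$, the coefficient of $a_i$ in $m\nabla\ell(z)$ is
\[
 u-\frac{\sqrt{1+\gamma^2}\,b_iu}{\sqrt{|u|^2+\gamma^2b_i^2}}.
\]
It vanishes if $u=0$. Otherwise its derivative in $b_i$ has modulus $\sqrt{1+\gamma^2}\,|u|^3(|u|^2+\gamma^2b_i^2)^{-3/2}\le2\gamma$. Therefore $\norm{\nabla\ell(z)-\nabla\ell^0(z)}\le2\gamma\norm S^{1/2}\bar e\le3\gamma\bar e$. \qed

\end{document}
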